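# The Exact Detection Boundary at a Given Baseline Correlation for Comparing Large Kendall's Tau Matrices under Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

Extreme-value tests for the equality of two large rank correlation matrices compare every squared standardized entry with the same cutoff, about $4\log d$. We determine the smallest cutoff that is valid for an entry of a given size. We assume Gaussian copulas with arbitrary correlation matrices, and $\log d=o(\min\{n_1,n_2\})$. For every fixed bounded rank kernel and every latent correlation $\rho\in(-1,1)$, we find, to first order, the worst-case null maximum over the entries of size $\rho$. We deduce the exact minimax constant for detecting a sup-norm difference between two Kendall's tau matrices at any fixed baseline in $(-1,1)$. For the efficient statistic, the factor $4$ is replaced by an explicit function $M(\rho)\le 4-\rho^2$, which tends to $3$ as $|\rho|\to1$. For $\rho\neq0$, the least favorable matrices have polynomially many one-factor blocks with two unequal loadings. The matching upper bound treats the estimation errors as a non-convex spin glass.

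## 1. Introduction

Consider independent samples of sizes $n_1$ and $n_2$ from two $d$-dimensional distributions, with Kendall's tau matrices $\mathbf U_1^\tau=(\tau_{1,ij})$ and $\mathbf U_2^\tau=(\tau_{2,ij})$. Put $n=n_1n_2/(n_1+n_2)$. The problem is to test

$$\mathbf H_0:\mathbf U_1^\tau=\mathbf U_2^\tau\quad\text{against}\quad \mathbf H_1:\mathbf U_1^\tau\ne\mathbf U_2^\tau. \tag{1.1}$$

Zhou, Han, Zhang and Liu (2019) reject when the largest standardized difference exceeds about $2\sqrt{\log d}$. They prove that a standardized signal of $4\sqrt{\log d}$ is detected, and that a signal of $c_0\sqrt{\log d}$ cannot be detected uniformly if $c_0$ is small. Their lower bound perturbs an off-diagonal zero of the identity matrix.

We ask how far these bounds can be improved when the entry that changes is a substantial correlation. A correlation matrix can have about $d^2$ zero entries whose estimates fluctuate almost independently. If it has about $d^2$ entries equal to $\rho\ne0$, positive definiteness forces their estimates to share fluctuations. The worst case must balance the number of such entries against their dependence, over all correlation matrices.

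We solve this problem for Gaussian copulas when $\log d=o(n)$. At a fixed baseline $\tau\in(-1,1)$, with $\rho=\sin(\pi\tau/2)$, the boundary for $|\tau_{1,ij}-\tau_{2,ij}|$ is $\Delta(\tau)\sqrt{\log d/n}$, where

$$\Delta(\tau)=\frac2\pi\sqrt{(1-\rho^2)M(\rho)},\tag{1.2}$$

$$M(\rho)=2+4\sup_{0\le p<1}\frac{(1-p)\sqrt{p\,(1-\rho^2p/2)\,\{1-\rho^2/2-(1-\rho^2)p\}}}{1-(1-\rho^2)p}.\tag{1.3}$$

The value $M(0)=4$ is the familiar union-bound constant. The new content concerns $\rho\ne0$.

The paper makes three contributions. First, it constructs least favorable distributions at every baseline. Secondly, it proves that no other correlation matrix is worse, for any bounded rank kernel. Thirdly, it gives a rank test that comes within any prescribed factor $1+\varepsilon$ of (1.2), simultaneously over a compact range of baselines. None of these results assumes sparsity or bounded eigenvalues.

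### 1.1. More Related Works

Cai, Liu and Xia (2013) obtain the optimal sup-norm rate for covariance comparison. Han, Chen and Liu (2017) and Drton, Han and Shi (2020) study maxima of rank correlations under independence. Chen (2018) approximates such maxima by the bootstrap under dependence, without evaluating their worst-case size.

The closest results at a nonzero baseline are those of Fan and Jiang (2019) and Heiny, Jiang, Pham and Qi (2026). They find limit laws for the largest Pearson correlation in an equicorrelated population. In our normalization, their Gaussian model has first-order constant $4-8\rho^2/(1+\rho)^2$, which is strictly below $M(\rho)$ for $0<\rho<1$.

Several tools come from spin glass theory. Our block model is a nonhierarchical random energy model of the kind studied by Bolthausen and Kistler (2006). We use the synchronization theorem of Panchenko (2018a,b), which is closely related to the tool used by Mourrat (2021) to bound non-convex free energies. Concavity of the free energy in the covariance is proved for transitive systems by Chen, Ho and Issa (2026, Proposition 5.5). We prove the variant needed here by the matrix-valued Brascamp–Lieb method of Cordero-Erausquin (2019). The extremal problem also resembles Gaussian multiple description coding (Ozarow, 1980).

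### 1.2. Notation

We write $L=\log d$, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\preceq$ for the positive semidefinite order. The $2\times2$ correlation matrix with off-diagonal entry $\rho$ is $\Gamma=\Gamma_\rho$. Constants $C$ do not depend on $d$, the sample sizes or the correlation matrix.

### 1.3. Paper Organization

Section 2 treats general rank U-statistics. Section 3 gives the detection boundary, Section 4 evaluates it, and Section 5 discusses its scope. Appendix A proves the main theorem. Supplements A and B contain the remaining proofs, and Supplement C states the quoted results.

## 2. A General Bound for U-Statistic Based Matrices

A *rank kernel* is a fixed bounded symmetric function $\Phi:(\mathbb R^2)^m\to\mathbb R$ that is unchanged by strictly increasing transformations of either coordinate. Let $\widehat u_{1,ij}$ and $\widehat u_{2,ij}$ be its U-statistics for coordinates $(i,j)$ in the two samples. For independent $N_1,\ldots,N_m\sim N(0,\Gamma_\rho)$, set

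$$u(\rho)=\mathbb E\Phi(N_1,\ldots,N_m),\qquad h_\rho(z)=m\{\mathbb E\Phi(z,N_2,\ldots,N_m)-u(\rho)\}.$$

### 2.1. A Variational Constant

Fix $\rho\in(-1,1)$ and a centered $h\in L^2(N(0,\Gamma_\rho))$. For $a,b\in[-1,1]$ with $ab=\rho$, represent the Gaussian pair as

$$\big(aZ+\sqrt{1-a^2}\,E_1,\ \ bZ+\sqrt{1-b^2}\,E_2\big),\tag{2.1}$$

where $Z,E_1,E_2$ are independent standard normals. Decompose $h$ orthogonally into

$$h^{(0)}=\mathbb E[h|Z],\quad h^{(1)}=\mathbb E[h|Z,E_1]-h^{(0)},\quad h^{(2)}=\mathbb E[h|Z,E_2]-h^{(0)},$$

and a remainder $h^{(3)}$. Put $V_r=\operatorname{Var}h^{(r)}$, and define

$$\kappa(h,\rho)=\max_{ab=\rho}\ \max_{x\in\mathcal X}\ \sum_{r=0}^3\sqrt{2V_rx_r},\tag{2.2}$$

$$\mathcal X=\{x\in[0,\infty)^4:\ x_0+x_1\le1,\ \ x_0+x_2\le1,\ \ 2x_0+x_1+x_2+x_3\le2\}.$$

The constraints describe $d^{x_0}$ independent blocks. Each index has about $d$ possible values, but only about $d^{2-x_0}$ pairs lie within a block.

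Apply Lagrange duality with multipliers $\alpha-\nu$, $\beta-\nu$ and $\nu$. The best choice of $\nu$ is $\alpha\wedge\beta$, so the inner maximum in (2.2) equals

$$\inf_{\alpha,\beta>0}\Big\{\alpha+\beta+\frac12\Big(\frac{V_0}{\alpha+\beta}+\frac{V_1}\alpha+\frac{V_2}\beta+\frac{V_3}{\alpha\wedge\beta}\Big)\Big\}.\tag{2.3}$$

Minimizing first over $\alpha+\beta$ and then over $\alpha/\beta$, the square of (2.3) is

$$\begin{cases}4\operatorname{Var}h-2V_0,&|V_1-V_2|\le V_3,\\[2pt] 2V_0+2\big(\sqrt{V_2}+\sqrt{V_1+V_3}\big)^2,&V_2\ge V_1+V_3.\end{cases}\tag{2.4}$$

The remaining case follows by symmetry. In every case the first expression is an upper bound (take $\alpha=\beta$), and the second is a lower bound (take $x_2=x_1+x_3=1-x_0$).

### 2.2. Theoretical Properties

We use two assumptions.

> **(G1)** Both populations have continuous margins and Gaussian copulas. Their latent correlation matrices $\Sigma_1,\Sigma_2$ are arbitrary and may be singular.
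>
> **(G2)** $d\to\infty$ and $\log d=o(n)$.

Under (G1), the null hypothesis in (1.1) means $\Sigma_1=\Sigma_2=\Sigma=(\rho_{ij})$.

**Theorem 2.1.** *Assume (G1), (G2) and $\mathbf H_0$. Fix a rank kernel and $\varepsilon>0$.*

*(a) For every $\bar\rho<1$, with probability tending to one uniformly in $\Sigma$,*

$$|\widehat u_{1,ij}-\widehat u_{2,ij}|\le\{\kappa(h_{\rho_{ij}},\rho_{ij})+\varepsilon\}\sqrt{\frac{\log d}n}\quad\text{for all }(i,j)\text{ with }|\rho_{ij}|\le\bar\rho.$$

*(b) For every $\rho\in(-1,1)$, there are block one-factor matrices $\Sigma$ such that, with probability tending to one,*

$$\max_{(i,j):\,\rho_{ij}=\rho}|\widehat u_{1,ij}-\widehat u_{2,ij}|\ge\{\kappa(h_\rho,\rho)-\varepsilon\}\sqrt{\frac{\log d}n}.$$

***Proof outline.*** The full proof is in Appendix A.

**Step (i).** We replace the errors by a Gaussian field indexed by pairs $(i,j)$.

**Step (ii).** We pass to a minimal set of pairs carrying the maximum. Its limiting free energy is concave in the covariance of the field.

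**Step (iii).** Hölder's inequality bounds the free energy of additive fields $G_i'+G_j''$. Concavity and synchronization transfer this bound to the original field. A fixed point argument then selects the weights in (2.3) together with a factor model.

**Step (iv).** A block construction attains the bound. □

## 3. Applications to Testing Large Kendall's Tau Matrices

### 3.1. The Constant for the Efficient Statistic

The efficient influence function for a Gaussian copula correlation (Klaassen and Wellner, 1997) is

$$h_\rho^*(z)=z_1z_2-\rho(z_1^2+z_2^2)/2.$$

Its variance is $(1-\rho^2)^2$. Put $\kappa^*(\rho)=\kappa(h_\rho^*,\rho)$.

**Proposition 3.1.** *For $|\rho|<1$, we have $\kappa^*(\rho)=(1-\rho^2)\sqrt{M(\rho)}$ and $M(\rho)\le4-\rho^2$. Moreover, $M(\rho)\to3$ as $|\rho|\to1$. If $\rho\ne0$, equal loadings $|a|=|b|$ do not attain the maximum in (2.2).*

### 3.2. Power and Optimality

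Let $\mathbb B(\tau,c)$ consist of the pairs of distributions satisfying (G1) for which some entry $(i,j)$ has

$$\tau\text{ between }\tau_{1,ij}\text{ and }\tau_{2,ij},\qquad|\tau_{1,ij}-\tau_{2,ij}|\ge c\sqrt{\log d/n}.$$

As in the sup-norm alternatives of Zhou et al. (2019), the other entries are unrestricted. Below, suprema over $\mathbf H_0$ range over all null pairs satisfying (G1).

**Theorem 3.2.** (Power) *Assume (G2). For every $\varepsilon>0$ and $\bar\tau<1$, there is a rank test $\mathrm T$ such that*

$$\sup_{\mathbf H_0}\mathbb P(\mathrm T=1)\to0,\qquad\inf_{|\tau|\le\bar\tau}\ \inf_{\mathbb B(\tau,(1+\varepsilon)\Delta(\tau))}\mathbb P(\mathrm T=1)\to1.$$

The test uses polynomial approximations to normal scores, with a cutoff that depends on the estimated size of each entry. The next theorem shows that the constant cannot be lowered at any baseline.

**Theorem 3.3.** (Lower bound) *Assume (G2). For every $\tau\in(-1,1)$ and $\varepsilon\in(0,1)$,*

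$$\inf_{\mathrm T}\Big\{\sup_{\mathbf H_0}\mathbb P(\mathrm T=1)+\sup_{\mathbb B(\tau,(1-\varepsilon)\Delta(\tau))}\mathbb P(\mathrm T=0)\Big\}\to1.$$

*The infimum is over all tests. The conclusion already holds for one known Gaussian null distribution and Gaussian alternatives.*

## 4. Numerical Values

Under a Gaussian copula, the asymptotic variance of Kendall's tau is

$$\sigma_K^2=4/9-(16/\pi^2)\arcsin^2(\rho/2).$$

In the standardized units of Zhou et al. (2019), the critical signal at baseline $\tau$ is therefore $\Delta(\tau)/\sigma_K$. Their cutoff is $2$ and their sufficient signal is $4$.

**Table 1.** Numerical evaluation of (1.2) and (1.3).

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| Worst case $M(\rho)$ | 4 | 3.74 | 3.35 | 3.09 | 3 |
| Equicorrelated value | 4 | 3.39 | 2.63 | 2.16 | 2 |
| $\Delta(\tau)$ | 1.27 | 1.14 | 0.82 | 0.43 | 0 |
| $\Delta(\tau)/\sigma_K$ | 1.91 | 1.83 | 1.71 | 1.61 | 1.58 |

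At $\tau=0.5$, the optimal construction has about $d^{0.19}$ blocks, with loadings near $0.91$ and $0.78$.

## 5. Summary and discussion

Under Gaussian copulas, block one-factor models are least favorable, to first order, for every rank kernel and every baseline in $(-1,1)$. This gives the exact constant for (1.1) at each such baseline. We do not obtain a limit distribution or a convergence rate, and the order of the kernel in Theorem 3.2 depends on $\varepsilon$. The lower bound applies to any model containing the Gaussian distributions. The upper bounds use (G1), and we do not claim them for other copulas.

## Appendix A. The Proof of the Main Theorem

**Step (i).** Let $W_1,\ldots,W_{n_1+n_2}\sim N(0,\Sigma)$ be the pooled latent observations. Give them weights $\omega_\ell=\sqrt n/n_1$ in the first sample and $\omega_\ell=-\sqrt n/n_2$ in the second. Then $\sum\omega_\ell^2=1$ and $|\omega_\ell|\le n^{-1/2}$. Set

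$$U_{ij}=\sum_\ell\omega_\ell h_{\rho_{ij}}(W_{\ell i},W_{\ell j}).$$

The Hoeffding decomposition, Lemma C.1 and a union bound give, uniformly in $\Sigma$,

$$\max_{i\ne j}|\sqrt n(\widehat u_{1,ij}-\widehat u_{2,ij})-U_{ij}|=O_p(L/\sqrt n)=o_p(\sqrt L).\tag{A.1}$$

For any set $S$ of pairs, bounded differences give $\operatorname{Var}(\max_SU)\le C$.

Let $H$ be a centered Gaussian field with the covariance of $U$. The function $F(z)=\lambda^{-1}\log\sum_{\sigma\in S}e^{\lambda z_\sigma}$ is within $2L/\lambda$ of the maximum, and its third derivatives have absolute sum at most $6\lambda^2$. As in Chernozhukov, Chetverikov and Kato (2013), differentiate $\mathbb EF(\sqrt tU+\sqrt{1-t}H)$, integrate by parts in $H$, and expand in each bounded summand of $U$. The second-order terms cancel, leaving at most $C\lambda^2\sum|\omega_\ell|^3$. Letting $\lambda/\sqrt L\to\infty$ slowly gives

$$\mathbb E\max_SU\le\mathbb E\max_SH+o(\sqrt L).$$

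For $\sigma=(i,j)$ and $\sigma'=(i',j')$, define the overlap

$$R(\sigma,\sigma')=\begin{pmatrix}\rho_{ii'}&\rho_{ij'}\\\rho_{ji'}&\rho_{jj'}\end{pmatrix}.$$

Fix $\rho\in(-1,1)$. If two jointly Gaussian $N(0,\Gamma)$ pairs have cross-covariance $R$, the Hermite expansion gives the covariance of their $h_\rho$-values as

$$\xi(R)=\sum_{p\ge1}c_p^TR^{\otimes p}c_p.\tag{A.2}$$

The series converges uniformly over the compact set of possible $R$. Extend $\xi$ continuously to all $2\times2$ matrices.

Total variation continuity of $N(0,\Gamma_\rho)$ makes the bounded function $h_\rho$ continuous in $\rho$ in the sup-norm. Thus $h_\rho(\Gamma_\rho^{1/2}\cdot)$ is continuous in $L^2(N(0,I_2))$. This has two consequences. First, $\kappa(h_\rho,\rho)$ is continuous in $\rho$. Secondly, uniformly over pairs whose latent correlations tend to $\rho$,

$$\operatorname{Cov}(H_\sigma,H_{\sigma'})=\xi(R(\sigma,\sigma'))+o(1).$$

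By compactness of $[-\bar\rho,\bar\rho]$, part (a) reduces to the following claim. For arbitrary matrices $\Sigma$ and nonempty sets $S_d$ with $\max_{S_d}|\rho_{ij}-\rho|\to0$,

$$\mathsf v:=\limsup_{d\to\infty}L^{-1/2}\,\mathbb E\max_{S_d}H\le\kappa(h_\rho,\rho).\tag{A.3}$$

**Step (ii).** Enumerate as $P_1,P_2,\ldots$ all finite products of the functions

$$R\mapsto e^TR^{\circ p}e,\qquad p\in\{1,2\},\quad e\in\{(1,0)^T,(0,1)^T,(1,1)^T\},$$

where $R^{\circ p}$ is the entrywise power. Rescale them so that $|P_k|\le1$ on $[-1,1]^{2\times2}$. Each $P_k(R(\sigma,\sigma'))$ is a covariance kernel. Together they determine $R$ up to transposition.

Let $\Theta$ be the cone of $\theta=(t,B,v,y)$ with $t\ge0$, a $2\times2$ matrix $B\succeq0$, $v\in[0,\infty)^2$, and a nonnegative summable sequence $y$. Define

$$K_\theta(\sigma,\sigma')=t\operatorname{Cov}(H_\sigma,H_{\sigma'})+\langle B,R\rangle+v_1\mathbb 1\{i=i'\}+v_2\mathbb 1\{j=j'\}+\sum_ky_kP_k(R).$$

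Let $G$ be centered Gaussian with covariance $LK_\theta$. For $w=(\alpha,\beta)\in(0,\infty)^2$, put

$$\mu=\alpha\wedge\beta,\qquad\zeta_0=\frac1{\alpha+\beta},\qquad s=\mu\zeta_0\le\frac12,$$

$$\mathcal Z=\sum_{\sigma\in S_d}e^{G_\sigma/\mu},\qquad\psi_d(w,\theta)=\frac1{\zeta_0L}\log\mathbb E\mathcal Z^s.$$

Tilt the Gaussian law by $\mathcal Z^s/\mathbb E\mathcal Z^s$. Given $G$, draw replicas $\sigma^1,\sigma^2,\ldots$ independently with probabilities $e^{G_\sigma/\mu}/\mathcal Z$. Write $\mathbb E_\theta$ for the resulting expectation. Gaussian integration by parts gives

$$\partial_{\theta'}\psi_d(w,\theta)=\frac1{2\mu}\mathbb E_\theta\big[K_{\theta'}(\sigma^1,\sigma^1)-(1-s)K_{\theta'}(\sigma^1,\sigma^2)\big].\tag{A.4}$$

Hence $\psi_d$ is Lipschitz in $\theta$, uniformly in $d$. It is also locally bounded, uniformly in $d$, and separately convex in $\mu$ and $\alpha+\beta$. Every subsequence therefore has a further subsequence converging pointwise to a continuous function.

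**Lemma A.1.** *After passing to a subsequence and shrinking $S_d$, we have $L^{-1/2}\mathbb E\max_{S_d}H\to\mathsf v$ and $\psi_d\to\psi$, where $\psi$ is continuous and concave in $\theta$.*

We use these sets from now on. Jensen's inequality gives

$$\mathsf v\le\psi(w,(1,0,0,0))\quad\text{for every }w.\tag{A.5}$$

**Step (iii).** Call a symmetric matrix $A$ *valid for $w$* if, for all $B\succeq0$ and $v\ge0$,

$$\psi(w,(0,B,v,0))\le\alpha+\beta+\frac12\Big(\langle B,A\rangle+\frac{v_1}\alpha+\frac{v_2}\beta\Big).\tag{A.6}$$

The matrix $\operatorname{diag}(1/\alpha,1/\beta)$ is valid. Indeed, the field in (A.6) has the form $G_i'+G_j''$, where the two terms have variances $L(B_{11}+v_1)$ and $L(B_{22}+v_2)$. Since $\mu\le\alpha,\beta$,

$$\mathcal Z^s\le\Big(\sum_{i\le d}e^{G_i'/\alpha}\Big)^{\alpha\zeta_0}\Big(\sum_{j\le d}e^{G_j''/\beta}\Big)^{\beta\zeta_0}.$$

Hölder's inequality now gives (A.6).

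A *$w$-path* is a nondecreasing matrix function $Q$ on $(0,\infty)$ with $0\preceq Q\preceq\Gamma$ and

$$Q=0\text{ on }(0,\zeta_0),\qquad Q_{11}=1\text{ on }(1/\alpha,\infty),\qquad Q_{22}=1\text{ on }(1/\beta,\infty).$$

If either diagonal entry equals one, then $Q\preceq\Gamma$ forces $Q_{12}=\rho$. Define

$$\mathcal A(Q)=\int_0^\infty(\Gamma-Q)\,d\zeta,\qquad\mathcal E(Q)=\int_0^\infty\{\xi(\Gamma)-\xi(Q)\}\,d\zeta.$$

**Lemma A.2.** *If $A$ is valid for $w$, there is a $w$-path $Q$ such that $\mathcal A(Q)\preceq A$, the matrix $\mathcal A(Q)$ is valid for $w$, and $\mathsf v\le\alpha+\beta+\mathcal E(Q)/2$.*

Let $\mathcal T=\{T:0\preceq T\preceq\Gamma,\ T_{12}=\rho\}$, a compact convex set. For $T\in\mathcal T$, let $Q^{T,w}$ be the path that jumps from $0$ to $T$ at $\zeta_0$, whose first diagonal entry then jumps to one at $1/\alpha$, and whose second does so at $1/\beta$. Then

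$$\mathcal A(Q^{T,w})=\zeta_0T+\operatorname{diag}\Big(\frac{1-T_{11}}\alpha,\frac{1-T_{22}}\beta\Big).\tag{A.7}$$

**Lemma A.3.** *Let $Q$ be a $w$-path.*

*(a) If $\mathcal A(Q)\preceq\operatorname{diag}(1/\alpha,1/\beta)$, then $\mathcal A(Q)\preceq\mathcal A(Q^{T,w})$ for some $T\in\mathcal T$.*

*(b) If $T\in\mathcal T$ and $\mathcal A(Q)\preceq\mathcal A(Q^{T,w})$, then $\mathcal E(Q)\le\mathcal E(Q^{T,w})$.*

Put $\mathcal L(T,w)=\alpha+\beta+\mathcal E(Q^{T,w})/2$. In (2.1), replace $(aZ,bZ)$ by a common vector with covariance $T$, and define $V_0,\ldots,V_3$ as before. Then $\xi(T)=V_0$. Replacing $T_{11}$ or $T_{22}$ by one gives $V_0+V_1$ or $V_0+V_2$, respectively. Thus $\mathcal L(T,w)$ is exactly the expression in braces in (2.3). It is continuous, and convex in $w$.

Let $\mathcal T(w)$ be the set of $T\in\mathcal T$ for which (A.7) is valid. It is nonempty by the Hölder bound and Lemmas A.2 and A.3(a). It is convex because (A.7) is affine in $T$. Its graph is closed because $\psi$ is continuous. A second use of Lemma A.2, followed by Lemma A.3(b), gives

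$$\mathsf v\le\mathcal L(T,w)\quad\text{whenever }T\in\mathcal T(w).$$

Apply Kakutani's fixed point theorem on $\mathcal T\times[1/k,k]^2$ to the map

$$(T,w)\mapsto\mathcal T(w)\times\operatorname*{argmin}_{w'\in[1/k,k]^2}\mathcal L(T,w').$$

We obtain $T_k$ with $\mathsf v\le\mathcal L(T_k,w)$ for all $w\in[1/k,k]^2$. A limit point $T$ as $k\to\infty$ satisfies $\mathsf v\le\inf_w\mathcal L(T,w)$.

Lower a diagonal entry of $T$ until $T=(a,b)^T(a,b)$. By Lemma A.3(b), this cannot decrease $\mathcal L(T,w)$ for any $w$. Now (2.3) proves (A.3), and hence part (a).

**Step (iv).** Given loadings $a,b$ and $0<x_0<1$, form $N=\lceil d^{x_0}\rceil$ blocks. Block $k$ contains

$$aZ_k+\sqrt{1-a^2}E_{1,ki},\qquad bZ_k+\sqrt{1-b^2}E_{2,kj},\qquad i,j\le\lfloor d/(2N)\rfloor.$$

All the latent variables, and any unused coordinates, are independent standard normals. Let $\mathbb P_0$ be their law in the pooled sample.

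For $\sigma=(k,i,j)$ and a centered function $f$, define $\mathbb P_\sigma$ by tilting observation $\ell$ with the density

$$\exp\{\sqrt L\,\omega_\ell f(Z_k,E_{1,ki},E_{2,kj})\}\big/\mathbb E\exp\{\sqrt L\,\omega_\ell f\}.\tag{A.8}$$

**Lemma A.4.** *Let $h$ be centered, and either bounded or a quadratic form. Under (G2), for every $\varepsilon>0$ there are $a,b,x_0$ and a linear combination $f$ of $h^{(0)},\ldots,h^{(3)}$ such that $ab=\rho$, $\mathbb E[fh]\ge\kappa(h,\rho)-\varepsilon$, and the total variation distance between $\mathbb P_0$ and the uniform mixture of the $\mathbb P_\sigma$ tends to zero.*

Apply this lemma with $h=h_\rho$ and $\varepsilon/3$. Under $\mathbb P_\sigma$, the statistic $U$ of the selected pair has mean $\sqrt L\{\mathbb E[fh]+o(1)\}$ and bounded variance. So $\max_{\rho_{ij}=\rho}U_{ij}\ge(\kappa-2\varepsilon/3)\sqrt L$ with probability tending to one under the mixture, and hence under $\mathbb P_0$. Together with (A.1), this proves part (b). □

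## Supplement A: Proofs of the Results in Section 3

### Proof of Proposition 3.1

For $\rho=0$, take $a=b=0$ and use (2.4). Suppose $\rho\ne0$, and put

$$p=\frac{1-a^2}{1-\rho^2},\qquad q=\frac{1-b^2}{1-\rho^2}.$$

Then $p$ ranges over $[0,1]$, and $p+qa^2=q+pb^2=1$. In particular, $q=(1-p)/\{1-(1-\rho^2)p\}$ is strictly concave in $p$. Substitute (2.1) into $h_\rho^*$. After division by $(1-\rho^2)^2$, the four variances sum to one and are

$$V_0=\frac{\rho^2(p+q)^2}2,\quad V_1=p^2\Big(b^2-\frac{\rho^2}2\Big),\quad V_2=q^2\Big(a^2-\frac{\rho^2}2\Big),\quad V_3=pq.$$

Also $V_1+V_3=p(1-\rho^2p/2)$.

The set of $p$ where $|V_1-V_2|<V_3$ is an open subset of $(0,1)$. There the value in (2.4) is $4-\rho^2(p+q)^2$, which has no local maximum. This set contains the point $p=q$, so equal loadings are not optimal.

By symmetry, the maximum is attained with $V_2\ge V_1+V_3$. The value there is $2+4\sqrt{V_2(V_1+V_3)}$, and this expression is a lower bound for every $p$. Maximizing it gives (1.3).

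Since $p+q\ge1$, the upper bound in (2.4) gives $M(\rho)\le4-\rho^2$. As $|\rho|\to1$, the fraction in (1.3) converges uniformly to $(1-p)\sqrt{p(2-p)}/2$, whose maximum is $1/4$. □

### Proof of Theorem 3.2

Let $F_0$ be the standard normal distribution function, let $J$ be a polynomial, and put $\varphi=J\circ F_0$. For $(X,Y)\sim N(0,\Gamma_\rho)$, the parameter $u(\rho)=\mathbb E\varphi(X)\varphi(Y)$ has a rank kernel. To construct it, replace each factor $F_0(X)$ or $F_0(Y)$ by $\mathbb 1\{X'<X\}$ or $\mathbb 1\{Y'<Y\}$, using a fresh observation each time, and symmetrize. Its projection is

$$h_\rho(x,y)=\varphi(x)\varphi(y)+g(x)+g(y)+\text{constant},\qquad g'(x)=-\varphi'(x)\mathbb E[\varphi(Y)|X=x].$$

Moreover, $u'(\rho)=\mathbb E\varphi'(X)\varphi'(Y)$.

We can make $\|\varphi(X)-X\|_4+\|\varphi'(X)-1\|_4$ arbitrarily small. First approximate the identity by a smooth function with compactly supported derivative. Then approximate its composition with $F_0^{-1}$ by polynomials in $C^1[0,1]$.

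By the Hölder and Gaussian Poincaré inequalities, $\|h_\rho-h_\rho^*\|_2$ is then small uniformly in $\rho$. By (2.2), $\kappa$ is Lipschitz in $h$. For any $\eta>0$, we can therefore fix a kernel with

$$u'(\rho)\ge1-\eta,\qquad\kappa(h_\rho,\rho)\le\kappa^*(\rho)+\eta\qquad(|\rho|<1).$$

Choose $\bar\rho\in(\sin(\pi\bar\tau/2),1)$. Put $c(r)=\kappa^*(r)+2\eta$ for $|r|\le\bar\rho$, and $c(r)=C_0$ otherwise, where $C_0$ is large. With $\widehat\rho_{ij}=\sin(\pi\widehat\tau_{1,ij}/2)$, reject if

$$|\widehat u_{1,ij}-\widehat u_{2,ij}|>c(\widehat\rho_{ij})\sqrt{L/n}\quad\text{for some }i\ne j.$$

Under the null, Lemma C.1 gives $\max|\widehat\rho_{ij}-\rho_{ij}|=o_p(1)$. It also shows that no difference exceeds $C_0\sqrt{L/n}$, with probability tending to one. Theorem 2.1(a), applied with a slightly larger $\bar\rho$, then shows that the size tends to zero.

Under the alternative, take an entry that satisfies the definition of $\mathbb B$, and put $\rho=\sin(\pi\tau/2)$. We have

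$$\Delta(\tau)\,\frac{d\rho}{d\tau}=\kappa^*(\rho).\tag{S.1}$$

Hence the two values of $u$ at this entry differ by at least $(1-\eta)(1+\varepsilon-o(1))\kappa^*(\rho)\sqrt{L/n}$. The estimation error at a single entry is $O_p(n^{-1/2})$.

If the difference exceeds $(C_0+1)\sqrt{L/n}$, the test rejects with probability tending to one. Otherwise $\widehat\rho_{ij}=\rho+o_p(1)$, so $c(\widehat\rho_{ij})=\kappa^*(\rho)+2\eta+o_p(1)$. Since $\kappa^*$ is bounded away from zero on $[-\bar\rho,\bar\rho]$, a sufficiently small $\eta$ again gives rejection. All these estimates are uniform over $|\tau|\le\bar\tau$. □

### Proof of Theorem 3.3

Apply Lemma A.4 to $h_\rho^*$, so that $c:=\mathbb E[fh_\rho^*]\ge(1-\varepsilon/2)\kappa^*(\rho)$. Here $f$ is a quadratic form plus a constant. For large $d$, both populations are therefore Gaussian under every $\mathbb P_\sigma$.

Tilting by $e^{tf}$ changes the correlation of the selected pair to $\rho+ct+O(t^2)$. The two samples use $t_1=\sqrt{Ln}/n_1$ and $t_2=-\sqrt{Ln}/n_2$. These tend to zero, have opposite signs, and satisfy $t_1-t_2=\sqrt{L/n}$. By (S.1), every $\mathbb P_\sigma$ eventually gives a pair in $\mathbb B(\tau,(1-\varepsilon)\Delta(\tau))$.

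The sum of the two error probabilities of any test is at least one minus the total variation distance in Lemma A.4. □

## Supplement B: Proofs of Lemmas in Appendix A

### B.1. Proof of Lemma A.1

We first prove a variant of the concavity theorem of Chen, Ho and Issa (2026). A prescribed marginal replaces transitivity, and a fractional moment is allowed.

**Lemma B.1.** *Let $\pi$ be a positive probability vector on a finite set $S$, and let $0<s<1$. For $G\sim N(0,K)$, the function*

$$\Psi(K)=\min_{\phi:\ \pi^T\phi=0}\log\mathbb E\Big(\sum_{\sigma\in S}e^{G_\sigma+\phi_\sigma}\Big)^s$$

*is concave on positive semidefinite matrices $K$.*

***Proof.*** By continuity, assume $K\succ0$. Put $\Lambda(z)=s^{-1}(\sum e^{z_\sigma})^s$. Optimizing over constant shifts of $\phi$ shows that, up to an additive constant,

$$\Psi(K)=\min_{\phi\in\mathbb R^S}\{\mathbb E\Lambda(G+\phi)-s\pi^T\phi\}.$$

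The objective is coercive and has a positive definite Hessian, so its minimizer $\phi$ depends smoothly on $K$.

Write $G=K^{1/2}g$ with $g$ standard normal, and put $\mathsf H=\nabla^2\Lambda(G+\phi)$. For $\mathbb R^S$-valued functions of $g$, use the inner product $(f,f')=\mathbb E[f^T\mathsf Hf']$ and its norm.

For a symmetric direction $D$, let $\partial_D=\sum D_{\sigma\sigma'}\partial_\sigma\partial_{\sigma'}$. The heat equation gives the second derivative in this direction as

$$\Psi''=\min_{z\in\mathbb R^S}\mathbb E\big[\tfrac14\partial_D^2\Lambda+z^T\nabla\partial_D\Lambda+z^T\mathsf Hz\big].$$

Put $f(g)=\frac12DK^{-1/2}g$ and $\partial_k=\partial/\partial g_k$. Gaussian integration by parts turns this formula into

$$\Psi''=\min_z\|f+z\|^2-\sum_k\|\partial_kf\|^2.\tag{B.1}$$

It remains to prove the Poincaré inequality that makes (B.1) nonpositive.

Let $a_k$ be the columns of $K^{1/2}$. For vectors in $\mathbb R^S$, let a tilde denote centering, and let $\operatorname{cov}$ denote covariance, under the probabilities proportional to $e^{G_\sigma+\phi_\sigma}$. Direct differentiation shows that $A_k=\mathsf H^{-1}\partial_k\mathsf H$ satisfies

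$$A_kz=s\,a_kz+(1-s)\widetilde a_k\widetilde z,$$

$$-(\partial_lA_k)z=(1-s)\{\operatorname{cov}(a_k,a_l)\widetilde z+\operatorname{cov}(z,a_l)\widetilde a_k\},$$

where products of vectors are entrywise.

The adjoint of $\partial_k$ is $\partial_k^*=-\partial_k+g_k-A_k$. Put $\mathsf N=\sum_k\partial_k^*\partial_k$. For smooth compactly supported $u$, write $u_k=\partial_ku$. Commuting $\partial_l$ and $\partial_k^*$ gives

$$\|\mathsf Nu\|^2=\sum_{k,l}\|\partial_lu_k\|^2+\sum_k\|u_k\|^2+s(1-s)\mathbb E[\Lambda\,\mathcal R],$$

$$\mathcal R=\sum_{k,l}\{\operatorname{cov}(a_k,a_l)\operatorname{cov}(u_k,u_l)+\operatorname{cov}(u_k,a_l)\operatorname{cov}(a_k,u_l)\}.$$

The quantity $\mathcal R$ is half the mean square of $\sum_k(\widetilde a_k\otimes\widetilde u_k+\widetilde u_k\otimes\widetilde a_k)$ under the product probabilities. Hence $\|\nabla u\|\le\|\mathsf Nu\|$.

The functions $\mathsf Nu$ are dense in the orthogonal complement of the constant vectors. Indeed, a square-integrable $f_0$ orthogonal to all of them is smooth by elliptic regularity and satisfies $\mathsf Nf_0=0$. Testing against $\chi^2f_0$, for a scalar cutoff $\chi$, gives $\|\nabla(\chi f_0)\|=\|f_0\nabla\chi\|$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $f_0$ is constant.

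Finally, $|(f,\mathsf Nu)|=|(\nabla f,\nabla u)|\le\|\nabla f\|\,\|\mathsf Nu\|$. By density, $\min_z\|f+z\|\le\|\nabla f\|$, so (B.1) is nonpositive. □

We now prove Lemma A.1. Call a sequence of nonempty subsets of the $S_d$, along a subsequence, *admissible* if its normalized expected maximum tends to $\mathsf v$ and its $\psi_d$ converges pointwise.

Fix a countable dense set of points $(w_k,\theta_k)$. A diagonal argument produces an admissible sequence minimizing $\sum_k2^{-k}\arctan\psi(w_k,\theta_k)$. Shrinking the sets can only decrease $\psi$. So every admissible sequence of subsets of this minimizing sequence has the same limit $\psi$.

Rename the minimizing sets $S_d$. Let $\pi_d$ be the law of the maximizer of $H$ on $S_d$, with ties broken in a fixed order. Restricting to its support, we may assume that $\pi_d$ is positive. By Lemma B.1,

$$\overline\psi_d(w,\theta)=\frac1{\zeta_0L}\min_{\pi_d^T\phi=0}\log\mathbb E\Big(\sum_{\sigma\in S_d}e^{(G_\sigma+\phi_\sigma)/\mu}\Big)^s$$

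is concave in $\theta$. Taking $\phi=0$ gives $\overline\psi_d\le\psi_d$.

Fix $(w,\theta)$ and a minimizer $\phi$. Jensen's inequality gives $\max\phi\le L\overline\psi_d\le CL$. Since $\pi_d^T\phi=0$, the set $S_d'=\{\phi\ge-\sqrt L\}$ has

$$\pi_d(S_d')\ge(1+C\sqrt L)^{-1}.$$

The difference $\max_{S_d}H-\max_{S_d'}H$ vanishes with at least this probability. By Gaussian concentration, its mean is $O(\sqrt{\log L})$. Thus every subsequence of $(S_d')$ has an admissible further subsequence.

At $(w,\theta)$, the free energy of $S_d'$ is at most $\overline\psi_d+L^{-1/2}$. Minimality now gives $\liminf\overline\psi_d\ge\psi$. Hence $\psi$ is a pointwise limit of concave functions. □

### B.2. Proof of Lemma A.2

Fix $w$, omit it from the notation, and identify $(B,v)$ with $(0,B,v,0)$. For $\varepsilon>0$, put

$$\theta_*=(1,I_2,(1,1),(2^{-k})_k),$$

$$\ell(B,v)=\tfrac12(\langle B,A\rangle+v_1/\alpha+v_2/\beta)+\varepsilon(\operatorname{tr}B+v_1+v_2).$$

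By (A.4) and (A.6), the function $\psi(\varepsilon\theta_*+(B,v))-\ell(B,v)$ attains its maximum at some $(B_0,v_0)$, with value at most $\alpha+\beta+C\varepsilon$. Put $\theta_0=\varepsilon\theta_*+(B_0,v_0)$.

**Step (i): a tangent bound.** Suppose $\theta\in\Theta$ and $\theta_0-z_0^2\theta\in\Theta$ for some $z_0>0$. This holds for $\theta_0$, for $\theta_*$, and for every $\theta$ with finitely many nonzero $y_k$. Set

$$g_d(z)=\psi_d(\theta_0+(z^2-z_0^2)\theta).$$

The corresponding field is $G^0+z\sqrt LG^1$, where $G^1$ has covariance $K_\theta$ and is independent of $G^0$. Hence $g_d$ is convex in $z$. Its limit $g$ is also concave in $z^2$, and so is differentiable at $z_0$. Convexity then gives $g_d'(z_0)\to g'(z_0)$.

Thus $\psi$ has a two-sided derivative $\mathcal D(\theta)$ at $\theta_0$, equal to the limit of (A.4). It is nonnegative and linear in $\theta$. The first-order conditions at the maximizer are

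$$\mathcal D(B,v)\le\ell(B,v)\ \text{ for all }(B,v),\qquad\mathcal D(B_0,v_0)=\ell(B_0,v_0).\tag{B.2}$$

A concave function of two variables is differentiable at an interior point where both partial derivatives exist. Applying this in the directions $\theta_0$ and $\theta$ gives

$$\psi(\theta)\le\psi(\theta_0)-\mathcal D(\theta_0)+\mathcal D(\theta)\le\alpha+\beta+C\varepsilon+\mathcal D(\theta).\tag{B.3}$$

**Step (ii): identities for the overlaps.** As in Panchenko (2010), differentiability yields identities of Ghirlanda–Guerra type. Take $K_\theta=P_k(R)$ above, and put $Y=G^1_{\sigma^1}/\sqrt L$. Jensen's inequality for the power $s$ gives, for every real $\lambda$,

$$\mathbb E_{\theta_0}e^{\zeta_0L\lambda Y}\le e^{\zeta_0L\{g_d(z_0+\lambda)-g_d(z_0)\}}.$$

Using small $\lambda$ of both signs shows that $\mathbb E_{\theta_0}|Y-g'(z_0)|\to0$.

Write $R^{l,l'}=R(\sigma^l,\sigma^{l'})$. For a bounded function $f$ of the overlaps of the first $r$ replicas, integration by parts gives

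$$\mathbb E_{\theta_0}[fY]=\frac{z_0}\mu\,\mathbb E_{\theta_0}\Big[f\Big\{\sum_{l=1}^rP_k(R^{1,l})-(r-s)P_k(R^{1,r+1})\Big\}\Big].$$

Take a subsequential weak limit of the overlap array. Its diagonal blocks equal $\Gamma$. Comparing the last formula with the case $r=1$, $f=1$, we obtain

$$(r-s)\mathbb E[f\varphi(R^{1,r+1})]=(1-s)\mathbb Ef\,\mathbb E\varphi(R^{1,2})+\sum_{l=2}^r\mathbb E[f\varphi(R^{1,l})]\tag{B.4}$$

for continuous $f$ and $\varphi=P_k$. The identity also holds for constant $\varphi$. By the Stone–Weierstrass and monotone class theorems, it extends to bounded measurable $f$ and $\varphi$ with $\varphi(R)=\varphi(R^T)$.

To remove $s$, partition the positive integers by the Chinese restaurant process with parameters $(s,0)$. This partition is exchangeable, and $r+1$ joins a given existing class of size $k$ with probability $(k-s)/r$. Put an independent copy of our array on each class, and put zero blocks between different classes. Call the new array $\overline R$. Then

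$$\mathbb E\varphi(\overline R^{1,2})=(1-s)\mathbb E\varphi(R^{1,2})+s\varphi(0).$$

Condition on the partition of $\{1,\ldots,r\}$, and apply (B.4) to the class containing $1$. If its size is $k$, the event that $r+1$ falls outside it contributes $(r-k+s)\varphi(0)/r$. Adding the two contributions gives exactly the identity in Lemma C.2 for $\overline R$.

That lemma shows that $\overline R^{1,2}$, and hence $R^{1,2}$, takes values in a totally ordered set of symmetric positive semidefinite matrices. Positivity of the array also gives $R^{1,2}\preceq\Gamma$.

**Step (iii): the path.** Write the law of $R^{1,2}$ as that of $Q(\zeta)$, with $Q$ nondecreasing and $\zeta$ uniform on $(\zeta_0,1/\mu)$. Extend $Q$ by $0$ on the left and by $\Gamma$ on the right. The interval has length $(1-s)/\mu$, so (A.4) gives

$$\mathcal D(t,B,0,0)=\tfrac12\{t\mathcal E(Q)+\langle B,\mathcal A(Q)\rangle\}.$$

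By (B.2), $\mathcal A(Q)\preceq A+2\varepsilon I_2$.

Let $p_1$ be the limiting probability that two replicas share their first index. The $v_1$ direction in (B.2) gives

$$1/\mu-(1/\mu-\zeta_0)p_1\le1/\alpha+2\varepsilon.$$

Sharing the first index forces $R_{11}=1$, which is a closed condition. Hence $Q_{11}=1$ beyond $1/\alpha+2\varepsilon$. Likewise, $Q_{22}=1$ beyond $1/\beta+2\varepsilon$.

Let $\varepsilon\downarrow0$ and apply Helly's selection theorem. We obtain a $w$-path with $\mathcal A(Q)\preceq A$. By (B.2) and (B.3), it satisfies

$$\psi(t,B,v,0)\le\alpha+\beta+\tfrac12\{t\mathcal E(Q)+\langle B,\mathcal A(Q)\rangle+v_1/\alpha+v_2/\beta\}.$$

This inequality and (A.5) prove the lemma. □

### B.3. Proof of Lemma A.3

By symmetry, assume $\alpha\ge\beta$. Put $\lambda_1=1/\alpha-\zeta_0$ and $\lambda_2=1/\beta-\zeta_0$. Then $\lambda_1\lambda_2=\zeta_0^2$ and $\lambda_1\le\zeta_0$.

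(a) Let $\overline Q$ be the average of $Q$ on $(\zeta_0,1/\alpha)$, and set

$$D=\begin{pmatrix}1/\alpha&\rho\zeta_0\\\rho\zeta_0&1/\beta\end{pmatrix}-\mathcal A(Q).$$

Its entries satisfy

$$D_{11}=\lambda_1\overline Q_{11},\qquad D_{12}=\lambda_1(\overline Q_{12}-\rho),\qquad\lambda_2\overline Q_{22}\le D_{22}\le\lambda_2.$$

We claim that

$$\delta:=\sqrt{D_{11}D_{22}}\ge\zeta_0|\rho|+|D_{12}|.\tag{B.5}$$

The hypothesis gives $\delta\ge|D_{12}-\rho\zeta_0|$, which proves (B.5) if $\rho D_{12}\le0$. Otherwise,

$$\delta\ge\zeta_0|\overline Q_{12}|=\zeta_0(|\rho|+|D_{12}|/\lambda_1),$$

and (B.5) follows from $\lambda_1\le\zeta_0$.

Put $c=\zeta_0|\rho|/\delta\le1$, with $c=0$ if $\delta=0$. Define $T_{12}=\rho$ and $T_{kk}=cD_{kk}/\lambda_k$. Then $0\le T_{kk}\le1$ and $T_{11}T_{22}=\rho^2$, so $T\in\mathcal T$. By (A.7) and (B.5),

$$\mathcal A(Q^{T,w})-\mathcal A(Q)=D-c\operatorname{diag}(D_{11},D_{22})\succeq0.$$

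(b) Put $Q'=Q^{T,w}$ and $I(\zeta)=\int_\zeta^\infty(Q-Q')$. Then $I(\zeta_0)\succeq0$ and $I(1/\beta)=0$.

The only possibly nonzero entry of $I(1/\alpha)$ is $\int_{1/\alpha}^{1/\beta}(Q_{22}-T_{22})$. It is nonnegative, because the integrand is nondecreasing and has a nonnegative integral over $(\zeta_0,1/\beta)$. Between these three points, $Q'$ is constant, so $I$ is concave. Therefore $I\succeq0$ throughout.

For each $p$, we have

$$Q^{\otimes p}-Q'^{\otimes p}=\sum_{r=1}^pQ^{\otimes(r-1)}\otimes(Q-Q')\otimes Q'^{\otimes(p-r)}.$$

Tensor products preserve the order of positive semidefinite matrices. So the $p$th term of $\xi(Q)-\xi(Q')$ in (A.2) equals $\langle Y_p,Q-Q'\rangle$ for some nondecreasing $Y_p(\zeta)\succeq0$. Its integral is

$$\langle Y_p(\zeta_0+),I(\zeta_0)\rangle+\int_{(\zeta_0,1/\beta)}\langle dY_p,I\rangle\ge0.$$

Summing over $p$ proves the claim. □

### B.4. Proof of Lemma A.4

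Choose maximizing loadings in (2.2), and a nearly maximizing $x$ in the interior of $\mathcal X$. For a small $\eta>0$, take

$$f=(1-\eta)\sum_{r:V_r>0}\sqrt{2x_r/V_r}\,h^{(r)}.$$

We can make these choices so that $\mathbb E[fh]\ge\kappa(h,\rho)-\varepsilon$. Let $\ell_\sigma=d\mathbb P_\sigma/d\mathbb P_0$.

Indices in different blocks share no latent variables. Indices in the same block share one of the four sets $A$ below. For a fixed $\sigma$, the fraction of indices that share exactly $A$ with it is at most $d^{-r_A+o(1)}$. Put $\iota_A=\frac12\operatorname{Var}\mathbb E[f|A]$.

| $A$ | $r_A$ | Upper bound for $\iota_A/(1-\eta)^2$ |
|---|---|---|
| $Z$ | $x_0$ | $x_0$ |
| $Z,E_1$ | $1$ | $x_0+x_1$ |
| $Z,E_2$ | $1$ | $x_0+x_2$ |
| $Z,E_1,E_2$ | $2-x_0$ | $x_0+x_1+x_2+x_3$ |

The definition of $\mathcal X$ gives $\iota_A<r_A-2\gamma$ in all four cases, for some $\gamma>0$.

Let $\ell_{\sigma,A}$ be the conditional expectation of $\ell_\sigma$ given the variables $A$ in all observations. For one observation, as $t\to0$,

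$$\mathbb E[e^{tf}|A]/\mathbb Ee^{tf}=1+t\,\mathbb E[f|A]+O(t^2)\quad\text{in }L^3,$$

and this ratio has mean one. The tilts in (A.8) tend to zero uniformly, and their squares sum to $L$. For fixed $\delta\in(0,1)$, Taylor expansion therefore gives

$$\mathbb E_\sigma\ell_{\sigma,A}^{\delta}=\mathbb E_0\ell_{\sigma,A}^{1+\delta}=d^{\delta(1+\delta)\iota_A+o(1)}.$$

By Markov's inequality with a small $\delta$, the event

$$\Omega_\sigma=\{\ell_{\sigma,A}\le d^{r_A-\gamma}\text{ for all four sets }A\}$$

has $\mathbb P_\sigma$-probability tending to one.

If $\sigma$ and $\sigma'$ share exactly $A$, integrating out the other variables of $\sigma'$ gives

$$\mathbb E_0[\ell_\sigma\mathbb 1_{\Omega_\sigma}\ell_{\sigma'}]=\mathbb E_\sigma[\mathbb 1_{\Omega_\sigma}\ell_{\sigma,A}]\le d^{r_A-\gamma}.$$

For different blocks, the left side is at most one. Thus the average of $\ell_\sigma\mathbb 1_{\Omega_\sigma}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. The discarded part has mean $o(1)$. Hence the average of $\ell_\sigma$ tends to one in $L^1(\mathbb P_0)$. □

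## Supplement C: Quoted Technical Lemmas

**Lemma C.1.** (Hoeffding, 1963; Arcones and Giné, 1993, Proposition 2.3) *Let $U$ be a U-statistic of $N$ i.i.d. observations, with a bounded kernel of order $r$. For $t>0$,*

$$\mathbb P(|U-\mathbb EU|>t)\le2e^{-cNt^2}.$$

*If the kernel is centered and completely degenerate, then*

$$\mathbb P(|U|>t)\le Ce^{-cNt^{2/r}}.$$

*The constants depend only on $r$ and the bound on the kernel.*

**Lemma C.2.** (Synchronization; Panchenko, 2018a, Theorem 3, and 2018b, Section 5) *Let $(R^{l,l'})_{l,l'\ge1}$ be a positive semidefinite random array of $2\times2$ blocks. Assume that its diagonal blocks equal a fixed matrix, and that its law is invariant under simultaneous finite permutations of the two indices. Suppose that*

$$r\,\mathbb E[f\varphi(R^{1,r+1})]=\mathbb Ef\,\mathbb E\varphi(R^{1,2})+\sum_{l=2}^r\mathbb E[f\varphi(R^{1,l})]$$

*for all $r\ge2$, all bounded measurable functions $f$ of $(R^{l,l'})_{l,l'\le r}$, and all bounded measurable $\varphi$ with $\varphi(R)=\varphi(R^T)$. Then $R^{1,2}$ is almost surely a deterministic nondecreasing function of its trace, with values in the symmetric positive semidefinite matrices.*
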